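\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spr}{sp}

\title{Colored Markov Modulated Fluid Queues\\ with Unordered Colors and Level-Dependent Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a colored Markov-modulated fluid queue (MMFQ) the fluid forms a stack, and the background process reacts to the color on top. Van Houdt found a matrix product form for the stationary distribution when the colors increase from bottom to top and the rates do not depend on the fluid level. He left unordered colors and multi-layered queues as open directions.

We treat both at once. Our model has unit fluid speeds, {\bf colors in any order}, {\bf bounded level-dependent rates}, finitely many thresholds, and a finite or infinite buffer. Assuming that every empty state can be reached from every state, we give a necessary and sufficient condition for a stationary distribution to exist, and we obtain this distribution in product form. If the buffer is infinite, the rates are constant above some level and all up phases are reachable there, the sign of one eigenvalue separates positive recurrence, null recurrence and transience. For level-independent dynamics, under similar reachability assumptions, we also obtain a product form and an exact stability criterion with Brownian noise and arbitrary upward jumps.
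\end{abstract}

\section{Introduction}

Matrix analytic methods recover the stationary distribution of a large Markov model from a few small matrices of first passage probabilities. For Markov-modulated fluid queues (MMFQs), the key matrix solves an algebraic Riccati equation \cite{Ram,LN}. The theory extends to multi-layered queues, whose parameters change at thresholds \cite{BO,KA}, and queues with continuously varying parameters have also been analyzed \cite{SFM}. In all these models the content of the queue is a single number.

Van Houdt \cite{VH} replaced this number by a stack of colored fluid, with background rates that depend on the top color, and expressed the stationary density as a product of matrix exponentials. Battagliola, Medina-Vald\'es and Peralta \cite{BMP} proved a Brownian counterpart, under irreducibility and a negative drift condition for each color. In both papers a new color must exceed all colors present, and the rates do not depend on the level. The stack therefore holds each color at most once, and the analysis is a backward recursion over the colors. Unordered colors and multi-layered colored queues are the two extensions proposed in the conclusions of \cite{VH}.

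These restrictions exclude natural systems. Two procedures that can call each other produce a stack in which colors recur without bound. An admission rule based on the total workload makes the rates level dependent. This paper covers {\bf unordered colors} and {\bf level-dependent rates} together. Throughout we assume that every empty state can be reached from every state. Our results are the following.
\begin{itemize}
\item Theorem \ref{th:main} gives an exact stability condition and the stationary distribution for unit speeds, arbitrary color transitions, bounded measurable rates and finitely many thresholds. The backward recursion is replaced by coupled Riccati differential equations. Matrix exponentials no longer suffice, even for two ordered colors with constant rates in a finite buffer (Section \ref{sec:buffer}).
\item Theorem \ref{th:class} concerns an infinite buffer with eventually constant rates, where all up phases are reachable at high levels. It classifies the queue as positive recurrent, null recurrent or transient by one eigenvalue of a matrix that need not be irreducible. With constant rates and no thresholds, a stable queue converges exponentially fast. Stability can no longer be tested one color at a time (Section \ref{sec:alt}).
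\item Theorem \ref{th:levy} gives the product form and an exact stability condition when the top of the stack moves as a level-independent Markov additive process without downward jumps, and all phases are reachable. This removes the ordering from the model of \cite{BMP}. It removes both the ordering and the phase-type assumption from the jump model of \cite{VH}.
\end{itemize}

Several ideas come from the theory of discrete stacks. Matrix product forms for tree-structured Markov chains go back to Yeung and Sengupta \cite{YS}. Takine \cite{Tak} obtained one for a preemptive LCFS queue with general service times, in which the arrivals do not react to the stack. Countable tree-structured chains were classified by a Perron--Frobenius eigenvalue in \cite{GMMP,He}, and we follow He \cite{He} in testing a Jacobian at a fixed point that need not be the minimal one. We also use the level crossing method of Ramaswami \cite{Ram} and the censoring of excursions from \cite{VH,BMP}.

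Section \ref{sec:ordered} recalls the ordered model and Section \ref{sec:model} defines ours. The main theorem is stated in Section \ref{sec:stat} and specialized in Section \ref{sec:special}. Section \ref{sec:levy} adds noise and jumps, and Section \ref{sec:apps} works out three examples. We prove Theorem \ref{th:main} in Section \ref{sec:proof} and conclude in Section \ref{sec:concl}. The other two theorems are proved in the appendices.

\section{The ordered colored Markov-modulated fluid queue}\label{sec:ordered}

There are $C$ colors, a finite set $S_-$ of \emph{down phases}, and disjoint finite sets $S_+^{(1)},\dots,S_+^{(C)}$ of \emph{up phases} with union $S_+$. In a phase of $S_+^{(c)}$, fluid of color $c$ is added to the top of the stack at unit speed. In a down phase, fluid is taken from the top at unit speed. With color $c$ on top, the phase jumps at the rates
\[
T_{++}^{(c,d)}: S_+^{(c)}\to S_+^{(d)},\qquad T_{+-}^{(c)}: S_+^{(c)}\to S_-,\qquad
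T_{-+}^{(c,d)}: S_-\to S_+^{(d)},\qquad T_{--}^{(c)}: S_-\to S_- .
\]
Let $e$ denote a column vector of ones. The diagonals of $T_{++}^{(c,c)}$ and $T_{--}^{(c)}$ are fixed by
\begin{equation}\label{eq:rows}
T_{+-}^{(c)}e+\sum_d T_{++}^{(c,d)}e=0,\qquad T_{--}^{(c)}e+\sum_d T_{-+}^{(c,d)}e=0 .
\end{equation}
A jump with $d\ne c$ \emph{opens a block} of color $d$. The block is removed when its thickness returns to zero. The empty queue has phases $S_-$ and rates $T_{--}^{(0)}$ and $T_{-+}^{(0)}=[T_{-+}^{(0,1)}\ \cdots\ T_{-+}^{(0,C)}]$, again with total row sums zero.

The colors are \emph{ordered} if $T_{++}^{(c,d)}$ and $T_{-+}^{(c,d)}$ vanish for $d<c$. The first return matrices $\Psi_C,\dots,\Psi_1$ can then be computed one after another. Put $K_{cd}=T_{++}^{(c,d)}+\Psi_cT_{-+}^{(c,d)}$. The main theorem of \cite{VH} states that, in a stable queue, the stack with colors $c_1<\dots<c_n$ and thicknesses $x_1,\dots,x_n$ has stationary density
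\begin{equation}\label{eq:VH}
[\pi_+,\pi_-]=p_-T_{-+}^{(0,c_1)}\Big(\prod_{k=1}^{n-1}e^{K_{c_kc_k}x_k}K_{c_kc_{k+1}}\Big)e^{K_{c_nc_n}x_n}\,[I,\Psi_{c_n}],
\end{equation}
where the vector $p_-$ holds the probabilities of the empty states.

\section{The unordered, level-dependent colored fluid queue}\label{sec:model}

\paragraph{The state space.}
Fix a buffer size $b\in(0,\infty]$ and a finite set $\mathcal B\subset(0,b]$ of finite \emph{thresholds}, with $b\in\mathcal B$ if $b<\infty$. The thresholds cut $[0,b)$ into intervals, closed on the left, which we call \emph{layers}. A nonempty stack is a list
\[
w=(c_1,y_1,\dots,c_n,y_n),\qquad 0=y_0<y_1<\dots<y_n\le b,\qquad c_{k+1}\ne c_k ,
\]
with $y_1,\dots,y_{n-1}\notin\mathcal B$. Block $k$ has color $c_k$ and fills $(y_{k-1},y_k]$, and $y_n$ is the \emph{level}. We allow $y_n=y_{n-1}$ at the instant when block $n$ is opened. The number $n$ is unbounded. A state consists of a stack and a phase.

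\paragraph{The evolution inside a layer.}
The queue moves as in Section \ref{sec:ordered}, with two changes. All pairs $(c,d)$ are allowed. Moreover, for $c\ge1$ the rate matrices are bounded measurable functions of the level $x$, and satisfy \eqref{eq:rows} for each $x$.

\paragraph{The evolution at a threshold.}
Suppose that the level arrives at $\beta\in\mathcal B$ with color $c$ on top, in a phase $i\in S_+^{(c)}\cup S_-$. The stack is then frozen while the background process runs through a transient Markov chain on a finite, possibly empty, set of \emph{waiting states}. Afterwards the level leaves $\beta$ in a phase $j\in S_+^{(c)}\cup S_-$. We need only two matrices:
\begin{itemize}
\item $P^{(c)}(\beta)$, a stochastic matrix with blocks $P^{(c)}_{\pm\pm}(\beta)$, gives the distribution of $j$ for each $i$;
\item $H^{(c)}(\beta)$ gives the mean time spent in each waiting state for each $i$.
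\end{itemize}
A threshold can thus transmit, reflect or hold the level. If $b<\infty$, the level always leaves $b$ downward. The phase sets may differ between layers, so a background state can change direction at a threshold. This affects only the sizes of the matrices, and we suppress it in the notation.

Fix a constant $\Lambda$ larger than all total jump rates. We generate the jumps at the \emph{ticks} of a Poisson process of rate $\Lambda$, where some ticks change nothing. Between two arrivals at thresholds there is a tick or a passage through a whole layer, so the process does not explode. A \emph{busy period} runs from a departure from the empty states until the next visit to them. Our standing assumption is:
\begin{itemize}
\item[(A)] Every empty state is reached with positive probability from every state.
\end{itemize}

\section{Stationary distribution of the colored fluid queue}\label{sec:stat}

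Let $\Psi_c(x)_{ij}$ be the probability that the process, leaving level $x$ upward in phase $i\in S_+^{(c)}$, comes back to $x$ and first does so in phase $j\in S_-$. The fluid below $x$ is untouched during this excursion, so $\Psi_c(x)$ does not depend on it. Let $\Psi(x)$ be the $S_+\times S_-$ matrix with block rows $\Psi_c(x)$. If $b<\infty$, set $\Psi(b)=0$.

For any $S_+\times S_-$ matrix $X$ with block rows $X_c$, define
\begin{align*}
U_c(x,X)&=T_{--}^{(c)}(x)+\sum_dT_{-+}^{(c,d)}(x)X_d,\\
K_{cd}(x,X)&=T_{++}^{(c,d)}(x)+X_cT_{-+}^{(c,d)}(x),\\
R_c(x,X)&=T_{+-}^{(c)}(x)+\sum_dT_{++}^{(c,d)}(x)X_d+X_cU_c(x,X).
\end{align*}
These blocks form the $S_+\times S_+$ matrix $K(x,X)$ and the $S_+\times S_-$ matrix $R(x,X)$. We write $K(x)=K(x,\Psi(x))$ and $U_c(x)=U_c(x,\Psi(x))$. At a threshold, put
\begin{equation}\label{eq:N}
N_c(\beta)=P_{++}^{(c)}(\beta)\big(I-\Psi_c(\beta)P_{-+}^{(c)}(\beta)\big)^{-1}.
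\end{equation}
Lemma \ref{lem:ric} shows that the inverse exists.

The matrix exponentials in \eqref{eq:VH} will be replaced by matrices $\Phi_c(y,x)$, $y\le x<b$, defined by the linear equations
\begin{equation}\label{eq:Phi}
\Phi_c(y,y)=I,\qquad \partial_x\Phi_c(y,x)=\Phi_c(y,x)K_{cc}(x),\qquad \Phi_c(y,\beta)=\Phi_c(y,\beta-)N_c(\beta),
\end{equation}
where $\beta$ ranges over the thresholds in $(y,b)$. Define $\Phi(y,x)$ in the same way from the full matrices $K(x)$ and $\diag(N_1(\beta),\dots,N_C(\beta))$. Solutions of differential equations are understood to be locally absolutely continuous on each layer, and the equations hold almost everywhere.

\begin{theorem}\label{th:main}
Consider the queue of Section \ref{sec:model} under assumption {\rm(A)}.
\begin{enumerate}
\item[(i)] The first return matrices satisfy
\begin{equation}\label{eq:ric}
-\Psi'(x)=R(x,\Psi(x)),\qquad
\Psi_c(\beta-)=P_{+-}^{(c)}(\beta)+N_c(\beta)\Psi_c(\beta)P_{--}^{(c)}(\beta)\quad(\beta\in\mathcal B).
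\end{equation}
If $b<\infty$, then $\Psi$ is the unique solution with $\Psi(b)=0$. If $b=\infty$, then for each $h$ above all thresholds, \eqref{eq:N} and \eqref{eq:ric} have a unique solution $\Psi^h$ on $[0,h]$ with $\Psi^h(h)=0$, and $\Psi^h\uparrow\Psi$ as $h\to\infty$.

\item[(ii)] A stationary distribution exists if and only if the vector
\begin{equation}\label{eq:crit}
\int_0^bT_{-+}^{(0)}\Phi(0,x)e\,dx
\end{equation}
is finite. It is then unique. In particular, it exists whenever $b<\infty$.

\item[(iii)] In that case, for every word $c_1,\dots,c_n$ with $c_{k+1}\ne c_k$, the stationary density with respect to $dy_1\cdots dy_n$ is
\begin{equation}\label{eq:pf}
[\pi_+(w),\pi_-(w)]=p_-T_{-+}^{(0,c_1)}\Big(\prod_{k=1}^{n-1}\Phi_{c_k}(y_{k-1},y_k)K_{c_kc_{k+1}}(y_k)\Big)\Phi_{c_n}(y_{n-1},y_n)[I,\Psi_{c_n}(y_n)].
\end{equation}
The waiting states at $y_n=\beta$ have a density with respect to $dy_1\cdots dy_{n-1}$. It is obtained by replacing the last two factors in \eqref{eq:pf} by
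\[
\Phi_{c_n}(y_{n-1},\beta-)Z_{c_n}(\beta),\qquad\text{where } Z_c(\beta)=[I,N_c(\beta)\Psi_c(\beta)]H^{(c)}(\beta).
\]
Away from the atoms the level has density $2a(x)e$, where $a(x)=[a_1(x),\dots,a_C(x)]=p_-T_{-+}^{(0)}\Phi(0,x)$. The vector $p_-$ is determined by
\begin{equation}\label{eq:p}
p_-\big(T_{--}^{(0)}+T_{-+}^{(0)}\Psi(0)\big)=0,\qquad
p_-e+2\int_0^ba(x)e\,dx+\sum_{\beta\in\mathcal B}\sum_ca_c(\beta-)Z_c(\beta)e=1 .
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
See Section \ref{sec:proof}.
\end{proof}

For one color, the differential equation in \eqref{eq:ric} is the familiar invariant imbedding equation for a reflection matrix \cite{BW}. With several colors, each block row is multiplied by its own matrix $U_c$, so the system is in general not a single matrix Riccati equation.

\section{Some special cases}\label{sec:special}

\subsection{Rates that are eventually constant}

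Call the queue \emph{positive recurrent} if its busy periods have finite mean. By Lemma \ref{lem:reg} below, this is equivalent to the existence of a stationary distribution. Call it \emph{transient} if a busy period lasts forever with positive probability, and \emph{null recurrent} in the remaining case. We now assume:
\begin{itemize}
\item[(B)] The buffer is infinite, and there is $\ell\ge0$ such that $(\ell,\infty)$ contains no threshold and the rates are constant there. Starting from an empty queue, each up phase of the top layer is visited above $\ell$ with positive probability.
\end{itemize}
The second sentence only discards phases that are never used above $\ell$. Write $R(X)$, $K(X)$ and $U_c(X)$ for the maps formed with the constant rates. Let $\eta(M)$ be the largest real part of an eigenvalue of a matrix $M$.

\begin{theorem}\label{th:class}
Assume {\rm(A)} and {\rm(B)}.
\begin{enumerate}
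\item[(i)] For $x\ge\ell$, $\Psi(x)$ equals the minimal nonnegative solution $\Psi_*$ of $R(X)=0$. The iterates of $f(X)=X+R(X)/(2\Lambda)$, started at $0$, increase to $\Psi_*$.
\item[(ii)] A stationary distribution exists if and only if $\eta(K(\Psi_*))<0$.
\item[(iii)] The equation $R(X)=0$ has a stochastic solution with the same zero entries as $\Psi_*$. For every such solution $X$, the queue is
\[
\begin{cases}
\text{positive recurrent}&\text{if }\eta(K(X))<0,\\
\text{null recurrent}&\text{if }\eta(K(X))=0,\\
\text{transient}&\text{if }\eta(K(X))>0 .
\end{cases}
\]
In the first two cases $X=\Psi_*$.
\item[(iv)] Suppose that $\ell=0$ and that the queue is positive recurrent. Then there is $\gamma>0$ such that, from every initial state, the total variation distance to the stationary distribution at time $t$ is $O(e^{-\gamma t})$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:class}.
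\end{proof}

\begin{remark}
The zero entries of $\Psi_*$ can be found in finitely many steps. The supports of the iterates in (i) increase, and each determines the next. They are therefore constant after $|S_+||S_-|$ steps.
\end{remark}

\subsection{Constant rates}

Let $\ell=0$ and write $K=K(\Psi_*)$. Split $K=K^{\rm d}+K^{\rm o}$ into its block diagonal and off-diagonal parts.

\begin{corollary}\label{cor:const}
Assume {\rm(A)}, {\rm(B)} with $\ell=0$, and $\eta(K)<0$. Then \eqref{eq:VH}, with $\Psi_c$ the block rows of $\Psi_*$, holds for all words with $c_{k+1}\ne c_k$, and $p_-(e+2T_{-+}^{(0)}(-K)^{-1}e)=1$. In steady state, let $\nu$ be the number of blocks and $\Xi_c$ the total amount of color $c$. For $0\le z\le1$ and $s_c\ge0$,
\[
E\big[z^{\nu}e^{-\sum_cs_c\Xi_c}\big]=p_-e+2z\,p_-T_{-+}^{(0)}\big(\diag(s_1I,\dots,s_CI)-K^{\rm d}-zK^{\rm o}\big)^{-1}e .
\]
\end{corollary}
\begin{proof}
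Here $\Phi_c(y,x)=e^{K_{cc}(x-y)}$, $\Phi(0,x)=e^{Kx}$ and $\Psi_*e=e$. Put $M=(\diag(s_cI)-K^{\rm d})^{-1}$. By \eqref{eq:pf}, the words of length $n$ contribute $2z\,p_-T_{-+}^{(0)}M(zK^{\rm o}M)^{n-1}e$. The matrix series converges because $\eta(K)<0$, and its sum gives the formula.
\end{proof}

For ordered colors $K$ is block triangular. Then $\eta(K)=\max_c\eta(K_{cc})$, only increasing words carry mass, and we recover the theorem of \cite{VH}.

\section{The colored fluid queue with Brownian noise and general jumps}\label{sec:levy}

We now take the dynamics to be level independent, with an infinite buffer, and allow a more general motion on top. Color $c$ has a finite phase set $S^{(c)}$, and $c=0$ stands for the empty queue. We describe a stack by its colors $c_k$ and thicknesses $x_k$. Adjacent blocks may have the same color.
\begin{itemize}
\item With color $c\ge1$ on top, the top thickness and the phase move as a Markov additive process without downward jumps \cite[Chapter XI]{Asm}. Drifts, variances and upward jump laws are arbitrary, and phase changes may carry upward jumps.
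\item In phase $i\in S^{(c)}$, a block of color $d\ge1$ with thickness in $dh$ and phase $j$ is opened at rate $A^{(c,d)}_{ij}(dh)$. These are finite measures on $[0,\infty)$. An atom at $0$ is allowed only if the motion in phase $j$ is strictly increasing.
\item A block of color $d$ is removed when its thickness falls to zero. The phase then changes according to a stochastic matrix $\Pi^{(d,c)}$, where $c$ is the color uncovered.
\end{itemize}
Let $F_c(s)$, $s\ge0$, be the matrix exponent of the color $c$ motion $(Y_t,J_t)$, run on the whole line and killed at the first opening:
\[
E_i\big[e^{-s(Y_t-Y_0)};\,J_t=j,\text{ no opening in }[0,t]\big]=\big(e^{F_c(s)t}\big)_{ij}.
\]
For the empty queue, $F_0$ is a constant subgenerator.

Given matrices $\Gamma^{(c,d)}\ge0$ with $\Gamma^{(c,d)}e\le A^{(c,d)}([0,\infty))e$, put
\begin{equation}\label{eq:Ft}
\tilde F_c(s)=F_c(s)+\sum_d\Gamma^{(c,d)}\Pi^{(d,c)} .
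\end{equation}
This is the exponent of an ordinary, possibly killed, Markov additive process. For $c\ge1$, start that process at height $h$ and stop it when it falls to zero. Let $G_c(h)$ hold the probabilities of the phase at that time, and let $V_c(h,dx)$ be the expected occupation matrix until then. Consider the iteration
\begin{equation}\label{eq:it}
\Gamma^{(c,d)}\ \longleftarrow\ \int A^{(c,d)}(dh)\,G_d(h),\qquad\text{started from }\Gamma=0 .
\end{equation}
It is increasing (Appendix \ref{app:levy}). From now on $\Gamma$ denotes its limit, and $\tilde F_c$, $G_c$ and $V_c$ refer to this limit. Define
\[
W^{(c,d)}(dx)=\int A^{(c,d)}(dh)\,V_d(h,dx).
\]
Collect the total masses of these measures in the block matrix $\bar W$ for $c\ge1$, and in the block row $\bar W_0$ for $c=0$. A hat denotes a Laplace--Stieltjes transform and $\spr$ the spectral radius.

\begin{theorem}\label{th:levy}
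Assume {\rm(A)} for this model. Assume also that, starting from an empty queue, each phase is occupied for a positive expected time. A stationary distribution exists if and only if $\bar W_0$ and $\bar W$ are finite and $\spr(\bar W)<1$. It is then unique, and on the stacks with colors $c_1,\dots,c_n$ it equals
\begin{equation}\label{eq:pfl}
p\,W^{(0,c_1)}(dx_1)\,W^{(c_1,c_2)}(dx_2)\cdots W^{(c_{n-1},c_n)}(dx_n).
\end{equation}
The vector $p$ of empty state probabilities solves $p\tilde F_0=0$ and $p(e+\bar W_0(I-\bar W)^{-1}e)=1$. Moreover, for all $s$ outside a discrete subset of $(0,\infty)$,
\begin{equation}\label{eq:PK}
\hat W^{(c,d)}(s)=\big(\Gamma^{(c,d)}-\hat A^{(c,d)}(s)\big)\tilde F_d(s)^{-1}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{app:levy}.
\end{proof}

The hold-and-jump model of \cite{BMP} is the case of ordered colors, Brownian motions with positive variances, and $\Pi^{(d,c)}=I$. There $\bar W$ is strictly block triangular, so the spectral condition plays no role. The regulated-base model of \cite{BMP} is treated in Remark \ref{rem:base}.

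\section{Applications}\label{sec:apps}

\subsection{Two colors that interrupt each other}\label{sec:alt}

Take one down phase and two colors with one up phase each. Each up phase turns down at rate $1$. In the down phase with color $c$ on top, a block of the other color is opened at rate $\lambda_c>0$. The empty queue opens color $1$ at rate $1$. The only stochastic $S_+\times S_-$ matrix is $X=e$, and
\[
K(X)=\begin{bmatrix}-1&\lambda_1\\ \lambda_2&-1\end{bmatrix},\qquad \eta(K(X))=\sqrt{\lambda_1\lambda_2}-1 .
\]
By Theorem \ref{th:class}, the queue is positive recurrent, null recurrent or transient according as $\lambda_1\lambda_2$ is below, equal to or above $1$.

At $\lambda_1\lambda_2=1$ both first return matrices are stochastic and $K_{11}=K_{22}=-1$. Each color, with the blocks above it censored, thus passes the test that suffices for ordered colors. Yet there is no stationary distribution.

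\subsection{A finite buffer without a matrix exponential density}\label{sec:buffer}

Take $S_-=\{1,2\}$, two colors with one up phase each, and a finite buffer with $\mathcal B=\{b\}$. The only transitions are the following, each at rate $1$:
\begin{itemize}
\item either empty state opens a block of color $1$;
\item the up phase of color $1$ opens a block of color $2$;
\item with color $2$ on top, its up phase moves to down phase $2$, and conversely.
\end{itemize}
On reaching $b$, the level leaves at once in down phase $1$. Assumption (A) holds, the rates are constant and the colors are ordered.

Equation \eqref{eq:ric} gives $\Psi_2=(g,1-g)$ with $g'=g^2$ and $g(b-)=1$, so $g(x)=1/(1+b-x)$. Hence $K_{11}=-1$, $K_{12}=1$, $K_{22}(x)=-g(x)$ and $\Phi_2(y,x)=(1+b-x)/(1+b-y)$. By Theorem \ref{th:main}, the level has density
\[
2(p_-e)\Big(e^{-x}+(1+b-x)\int_0^x\frac{e^{-y}}{1+b-y}\,dy\Big).
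\]
Suppose that this agreed with an entire function on some interval. The integral would then agree there with a meromorphic function on $\mathbb C$ whose derivative is $e^{-x}/(1+b-x)$. This is impossible, because that derivative has a nonzero residue. So, unlike in the one-color theory \cite{BO,KA}, the density is not a sum of matrix exponential terms on any interval.

\subsection{An LCFS queue whose arrivals depend on the job in service}

A single server works at unit speed in preemptive resume LCFS order. Jobs of class $d$ have an arbitrary size distribution $\sigma_d$ on $(0,\infty)$. While a class $c$ job is in service, jobs arrive according to a marked Markovian arrival process with matrices $D_0^{(c)},D_1^{(c)},\dots,D_C^{(c)}$, where $c=0$ refers to an idle server. This includes job cascades with recursive calls.

In Section \ref{sec:levy}, take $F_c(s)=sI+D_0^{(c)}$ for $c\ge1$, $F_0=D_0^{(0)}$, $A^{(c,d)}(dh)=D_d^{(c)}\sigma_d(dh)$ and $\Pi^{(d,c)}=I$. Then $\tilde F_c(s)=sI+U_c$ and $G_c(h)=e^{U_ch}$, where
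\[
U_c=D_0^{(c)}+\sum_{d=1}^CD_d^{(c)}\int e^{U_dh}\sigma_d(dh),\qquad
W^{(c,d)}(dx)=D_d^{(c)}\int_{(x,\infty)}e^{U_d(h-x)}\sigma_d(dh)\,dx .
\]
The first equation is solved by iteration from $U_c=D_0^{(c)}$. Under its reachability assumptions, Theorem \ref{th:levy} gives the exact stability condition and the joint law of all classes and residual sizes. Arrival matrices that do not depend on $c$ give the setting of \cite{Tak}. Poisson arrivals whose rates depend on $c$ were studied in \cite{EAH}.

\section{Proof of Theorem \ref{th:main}}\label{sec:proof}

We compute the expected occupation measure of a busy period, whether or not it is finite. The induction runs over the positions in the stack, so it needs no order on the colors. We repeatedly use the compensation formula: the expected number of jumps of a given kind is the integral of their rate against the expected occupation measure.

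\subsection{First returns}

\begin{lemma}\label{lem:ric}
The inverse in \eqref{eq:N} exists, and part {\rm(i)} of Theorem \ref{th:main} holds. After an arrival at $\beta$ from below, $N_c(\beta)$ holds the expected numbers of upward departures from $\beta$ before the next downward departure.
\end{lemma}
\begin{proof}
Let $\beta<b$ be a threshold. Until the level leaves $\beta$ downward, the phases of successive upward departures form a Markov chain with substochastic matrix $\Psi_c(\beta)P_{-+}^{(c)}(\beta)$. If this matrix had spectral radius $1$, it would be stochastic on some class of phases. From that class the level would never go below $\beta$, contrary to (A). So its geometric series converges, which gives the existence and the meaning of $N_c(\beta)$. Both are trivial at $\beta=b$, where $N_c(b)=0$.

For an arrival at level $v$ from below, let $\Psi_c^-(v)$ hold the probabilities of the phase in which the level next leaves $v$ downward. It equals $\Psi_c(v)$ if $v\notin\mathcal B$. By the previous paragraph, it equals the right side of the second equation in \eqref{eq:ric} if $v=\beta$.

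Fix finite levels $x<v\le b$ with no threshold in $(x,v)$. For $x\le y\le v$, suppose that $(x,y]$ is filled with color $c$ and that the level leaves $y$ downward. Let $D_c(y,x)$ hold the probabilities of the phase on first reaching $x$. An excursion above a level $u$, of any color, leaves the fluid in $(x,u]$ intact. Conditioning on the first tick therefore gives
\begin{align}
D_c(y,x)&=e^{-\Lambda(y-x)}I+\int_x^ye^{-\Lambda(y-u)}\big(\Lambda I+U_c(u)\big)D_c(u,x)\,du,\label{eq:D}\\
\Psi_c(x)&=e^{-\Lambda(v-x)}\Psi_c^-(v)D_c(v,x)+\int_x^ve^{-\Lambda(y-x)}B_c(y,\Psi(y))D_c(y,x)\,dy,\label{eq:first}
\end{align}
where $B_c(y,X)=T_{+-}^{(c)}(y)+\Lambda X_c+\sum_dT_{++}^{(c,d)}(y)X_d$.

Equation \eqref{eq:D} says that $\partial_yD_c(y,x)=U_c(y)D_c(y,x)$ and $D_c(x,x)=I$. So $D_c$ is the propagator of a linear equation with bounded coefficients, and $\partial_xD_c(y,x)=-D_c(y,x)U_c(x)$. Now \eqref{eq:first} shows that $\Psi_c$ is locally absolutely continuous on each layer, that $\Psi_c(v-)=\Psi_c^-(v)$, and that
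\[
\Psi_c'(x)=\Lambda\Psi_c(x)-\Psi_c(x)U_c(x)-B_c(x,\Psi(x))=-R_c(x,\Psi(x)).
\]
This proves \eqref{eq:ric}.

If $b=\infty$, apply the same argument to the process killed on reaching $h$. Its return matrix $\Psi^h\le\Psi$ solves the same equations with $\Psi^h(h)=0$. An excursion that returns has finite height, so $\Psi^h\uparrow\Psi$. Finally, $R(x,X)$ is locally Lipschitz in $X$, uniformly in $x$. Hence a terminal value determines the solution, one layer after another.
\end{proof}

\subsection{The life of one block}

\begin{lemma}\label{lem:block}
Open a block of color $c$ at a level $y\notin\mathcal B$, and index rows by its initial phase. The expected time during which this block is on top and the level moves in $dx$ is
\[
\Phi_c(y,x)[I,\Psi_c(x)]\,dx,\qquad y<x<b .
\]
The expected time during which it is on top in the waiting states at $\beta>y$ is $\Phi_c(y,\beta-)Z_c(\beta)$.
\end{lemma}
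\begin{proof}
Let $\varphi(x)_{ij}$ be the expected number of upward departures from $x$ in phase $j$ with this block on top. Then $\varphi(y)=I$.

For a fixed $x\notin\mathcal B$ with $x>y$, almost surely no tick occurs at level $x$. Each downcrossing of $x$ with this block on top then ends the excursion begun by exactly one of the departures just counted. By the strong Markov property, the expected numbers of these downcrossings form the matrix $\varphi(x)\Psi_c(x)$. At unit speed, occupation densities equal crossing counts. The occupation density is therefore $\varphi(x)[I,\Psi_c(x)]$.

It remains to identify $\varphi$. Let $z$ be $y$ or a threshold in $(y,b)$, and suppose that $\varphi(z)$ is finite. Let $x>z$ lie in the same layer. After a downcrossing of $x$, the level reaches $z$ without a tick with probability $e^{-\Lambda(x-z)}$. Hence $\varphi(x)e\le e^{\Lambda(x-z)}\varphi(z)e$, so $\varphi$ is bounded on bounded parts of the layer.

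Each upcrossing counted by $\varphi(x)$ ends a climb without ticks. This climb starts either with a departure from $z$, or at a tick at a level $u\in(z,x)$ after which the same block is on top in an up phase. By compensation, such ticks have intensity
\[
\varphi(u)\big(\Lambda I+T_{++}^{(c,c)}(u)+\Psi_c(u)T_{-+}^{(c,c)}(u)\big)du=\varphi(u)\big(\Lambda I+K_{cc}(u)\big)du .
\]
Therefore
\[
\varphi(x)=e^{-\Lambda(x-z)}\varphi(z)+\int_z^x\varphi(u)\big(\Lambda I+K_{cc}(u)\big)e^{-\Lambda(x-u)}du ,
\]
which means that $\varphi'(x)=\varphi(x)K_{cc}(x)$.

At the next threshold $\beta$, the same decomposition shows that $\varphi(\beta-)$ counts the arrivals from below. Lemma \ref{lem:ric} gives $\varphi(\beta)=\varphi(\beta-)N_c(\beta)$, which is finite. By induction over the layers, $\varphi$ solves \eqref{eq:Phi}. The arrivals at $\beta$ from below and from above are counted by $\varphi(\beta-)[I,N_c(\beta)\Psi_c(\beta)]$. Multiplying by $H^{(c)}(\beta)$ gives the waiting times.
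\end{proof}

\subsection{From busy periods to the stationary distribution}

For an empty state $i$, let $\mu_i$ be the expected occupation measure of a busy period, integrated against the rates at which busy periods start from $i$. Let $Q$ be the rate matrix, possibly defective, of the process censored on the empty states. The following is a standard regenerative argument. It applies equally to the model of Section \ref{sec:levy}.

\begin{lemma}\label{lem:reg}
Under {\rm(A)}, a stationary distribution exists if and only if all $\mu_i$ are finite. It is then unique. It equals $p$ on the empty states and $\sum_ip_i\mu_i$ elsewhere, where $pQ=0$ and $p$ is scaled to make the total mass one.
\end{lemma}
\begin{proof}
Start in a fixed empty state $o$. Let $\tau$ be the first time, at or after the first tick, at which the process is in $o$. Let $q_i$ be the mean time spent in the empty state $i$ before $\tau$. By (A), $Q$ is irreducible, so $0<q_i<\infty$. By compensation, the expected occupation measure of $[0,\tau)$ is $m=q+\sum_iq_i\mu_i$. Thus $E_o\tau<\infty$ exactly when all $\mu_i$ are finite.

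Suppose that $E_o\tau<\infty$. The process starts afresh at $\tau$, so $[t,\tau+t)$ has the same expected occupation measure as $[0,\tau)$. Hence $m/E_o\tau$ is stationary. The same argument for the censored process gives $qQ=0$, which determines $q$ up to a factor.

Conversely, let $\pi$ be stationary. By (A), $\pi(\{o\})>0$. By stationarity and the strong Markov property at the first visit to $o$, $\pi(\{o\})$ is at most the expected fraction of $[0,t]$ spent in $o$ when starting from $o$. If $E_o\tau=\infty$, this fraction tends to zero by the law of large numbers. So $E_o\tau<\infty$.

For uniqueness, let $g(z)$ be the probability of visiting $o$ at arbitrarily late times from state $z$. By (A) and $E_o\tau<\infty$, we have $g>0$. Along the process started from $\pi$, the values of $g$ converge to an indicator by L\'evy's zero--one law, while their distribution does not change with time. So $g=1$ $\pi$-almost everywhere. Time averages under $\pi$ thus converge to $m/E_o\tau$, and taking expectations gives $\pi=m/E_o\tau$.
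\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Part (i) is Lemma \ref{lem:ric}. We claim that $\mu_i$ is given by \eqref{eq:pf} and its version for waiting states, with $p_-$ replaced by the $i$th unit row vector. For $n=1$ this is Lemma \ref{lem:block}.

Suppose that the claim holds for $n$ blocks. By compensation, we obtain the intensity of openings of color $c_{n+1}$ on top of $w$ by multiplying the density at $w$ by the opening rates. This turns its last factor into
\[
[I,\Psi_{c_n}(y_n)]\begin{bmatrix}T_{++}^{(c_n,c_{n+1})}(y_n)\\[2pt] T_{-+}^{(c_n,c_{n+1})}(y_n)\end{bmatrix}=K_{c_nc_{n+1}}(y_n).
\]
At every instant with $n+1$ blocks, the top block stems from exactly one such opening, and the first $n$ blocks have not changed since. The strong Markov property at the openings, Lemma \ref{lem:block} and Tonelli's theorem give the claim for $n+1$.

Next we sum over the words. Let $\Phi^{\rm d}=\diag(\Phi_1,\dots,\Phi_C)$, and let $K^{\rm o}(x)$ be $K(x)$ without its diagonal blocks. Since $\Phi$ and $\Phi^{\rm d}$ have the same jump matrices, variation of constants gives
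\[
\Phi(0,x)=\Phi^{\rm d}(0,x)+\int_0^x\Phi(0,u)K^{\rm o}(u)\Phi^{\rm d}(u,x)\,du .
\]
Iterate this identity. The kernels are bounded on bounded sets, so the remainder after $n$ steps is $O(\kappa^n/n!)$ for some $\kappa=\kappa(x)$. Hence the $(c_1,c_n)$ block of $\Phi(0,x)$ is the sum, over all words with these end colors, of
\[
\int_{0<y_1<\dots<y_{n-1}<x}\Phi_{c_1}(0,y_1)K_{c_1c_2}(y_1)\cdots\Phi_{c_n}(y_{n-1},x)\,dy_1\cdots dy_{n-1}.
\]
The total mass of $\mu_i$ is therefore the $i$th entry of
\[
\int_0^bT_{-+}^{(0)}\Phi(0,x)\big(e+\Psi(x)e\big)dx+\sum_{\beta\in\mathcal B}T_{-+}^{(0)}\Phi(0,\beta-)\diag\big(Z_1(\beta),\dots,Z_C(\beta)\big)e .
\]
The second term is finite, and $0\le\Psi(x)e\le e$. So all $\mu_i$ are finite exactly when \eqref{eq:crit} is finite. Lemma \ref{lem:reg}, with $Q=T_{--}^{(0)}+T_{-+}^{(0)}\Psi(0)$, now gives (ii), the densities in (iii) and the first equation in \eqref{eq:p}.

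A busy period that ends crosses each level equally often in both directions. Hence $a(x)\Psi(x)e=a(x)e$, which gives the level density and the normalization.
\end{proof}

\section{Conclusions and future work}\label{sec:concl}

The product form of a colored MMFQ needs neither ordered colors nor level-independent rates. It rests on the fact that a block does not change while it is covered. Recurring colors do change the stability condition, which then involves the off-diagonal blocks of $K$.

We have not treated level dependence together with Brownian noise, or downward jumps that remove several blocks. It would also be useful to have fast algorithms for the coupled equation $R(X)=0$ near the stability boundary.

\appendix

\section{Proof of Theorem \ref{th:class}}\label{app:class}

By translation invariance, $\Psi(x)$ is a constant matrix $\Psi_*$ for $x\ge\ell$, and \eqref{eq:ric} gives $R(\Psi_*)=0$. Put $K_*=K(\Psi_*)$. From \eqref{eq:rows} and the definitions,
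\begin{equation}\label{eq:ids}
R(X)e=-K(X)(e-Xe),\qquad \big(R'(X)H\big)_c=\big(K(X)H\big)_c+H_cU_c(X),
\end{equation}
where $R'(X)$ is the derivative of $R$ at $X$. If $X$ is stochastic, then $U_c(X)e=0$, and so
\begin{equation}\label{eq:proj}
\big(R'(X)H\big)e=K(X)He .
\end{equation}
The entries of $f(X)=X+R(X)/(2\Lambda)$ are polynomials of degree at most two with nonnegative coefficients. For $X\ge0$, the matrices $K(X)$ and $U_c(X)$ have nonnegative off-diagonal entries, so their exponentials are nonnegative.

\begin{lemma}\label{lem:comp}
Let $\theta\ge0$ and $X\ge0$ satisfy $R(X)+2\theta X\le0$. Consider passages above level $\ell$, and weight each path by $e^{\theta t}$, where $t$ is its duration. The weighted first return matrix is at most $X$. The weighted matrix for a descent through a thickness $y$ of color $c$ is at most $e^{(U_c(X)+\theta I)y}$.
\end{lemma}
\begin{proof}
We prove both bounds for the paths with fewer than $n$ ticks, by induction on $n$. Monotone convergence then finishes the proof. The case $n=0$ is trivial.

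For the induction step, split at the first tick as in \eqref{eq:D} and \eqref{eq:first}, and apply the hypothesis to the remaining pieces. Write $U=U_c(X)$. The descent matrix is at most
\[
e^{(\theta-\Lambda)y}I+\int_0^ye^{(\theta-\Lambda)u}(\Lambda I+U)e^{(U+\theta I)(y-u)}du=e^{(U+\theta I)y}.
\]
Put $L=(\Lambda-2\theta)I-U$. The assumption on $X$ says that $B_c(X)\le X_cL$, and $e^{-Ly}\ge0$. Block row $c$ of the return matrix is therefore at most
\[
\int_0^\infty B_c(X)e^{-Ly}dy\le\sup_h\int_0^hX_cLe^{-Ly}dy=\sup_h\big(X_c-X_ce^{-Lh}\big)\le X_c .\qedhere
\]
\end{proof}

\paragraph{Part (i).}
With $\theta=0$, Lemma \ref{lem:comp} shows that
\begin{equation}\label{eq:min}
X\ge0\ \text{ and }\ f(X)\le X\quad\Longrightarrow\quad X\ge\Psi_* .
\end{equation}
The iterates $f^n(0)$ increase and are bounded by $\Psi_*$. Their limit is a fixed point, so it equals $\Psi_*$.

\paragraph{Part (ii).}
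Let $v=e^{\top}T_{-+}^{(0)}\Phi(0,\ell)$. Since $\Phi(0,\ell+t)=\Phi(0,\ell)e^{K_*t}$, the vector \eqref{eq:crit} is finite exactly when $\int_0^\infty ve^{K_*t}e\,dt<\infty$. This holds if $\eta(K_*)<0$.

For the converse, Section \ref{sec:proof} shows that $ve^{K_*t}$ is the density of $\sum_i\mu_i$ in the up phases at level $\ell+t$. By (B), each entry is positive for some $t$. It then stays positive, because $e^{K_*u}\ge e^{-\Lambda u}I$. So $ve^{K_*t_0}>0$ for some $t_0$. A finite integral therefore forces $\int_0^\infty e^{K_*t}dt$ to be finite, and hence $\eta(K_*)<0$.

\paragraph{Part (iii).}
We proceed in four steps.

\emph{Step 1: the queue is transient if and only if $\Psi_*$ is not stochastic.}
By Section \ref{sec:proof}, a busy period spends a finite mean time at levels up to $\ell$, and it leaves $\ell$ upward a finite mean number of times. If $\Psi_*$ is stochastic, each such excursion returns, so the busy period ends. If some row of $\Psi_*$ is defective, then by (B) its phase is visited above $\ell$ with positive probability. From there the level fails to return with positive probability.

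\emph{Step 2: $\eta(K_*)\le0$.}
Let $Y(t)$ hold the probabilities of returning, from a level above $\ell$, before the level has risen by $t$. By Theorem \ref{th:main}(i), $Y'=R(Y)$, $Y(0)=0$ and $Y(t)\uparrow\Psi_*$. The vector $\delta=e-Ye$ satisfies $e^{-\Lambda t}e\le\delta(t)\le e$, where the lower bound comes from a climb without ticks. For $t\ge t_0$, \eqref{eq:ids} gives $\delta'=K(Y(t))\delta\ge K(Y(t_0))\delta$. Therefore
\[
e\ \ge\ \delta(t)\ \ge\ e^{K(Y(t_0))(t-t_0)}\delta(t_0).
\]
Since $\delta(t_0)>0$, the exponential is bounded in $t$, so $\eta(K(Y(t_0)))\le0$. Now let $t_0\to\infty$.

\emph{Step 3: existence of $X$.}
Let $\mathcal S$ be the support of $\Psi_*$. Since $f(\Psi_*)=\Psi_*$ and $f$ has nonnegative coefficients, $f$ preserves the set of matrices supported in $\mathcal S$. By \eqref{eq:ids} it also preserves stochastic matrices. By (A), $\mathcal S$ meets every row. The stochastic matrices supported in $\mathcal S$ thus form a nonempty compact convex set that $f$ maps into itself. Brouwer's theorem gives a fixed point $X$. By \eqref{eq:min}, $X\ge\Psi_*$, so the support of $X$ is exactly $\mathcal S$.

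\emph{Step 4: if $X$ is any such solution and $X\ne\Psi_*$, then $\eta(K(X))>0$.}
We use a decomposition into classes, as is usual for monotone polynomial systems \cite{EY}. Regard $f$ as a map on $\mathbb R^{\mathcal S}$, and put $M=f'(X)\ge0$. Then
\[
f(X-H)=X-MH+q(H),
\]
where $q$ is homogeneous quadratic with nonnegative coefficients. Suppose that $\spr(M)\le1$, and let $\Delta=X-\Psi_*\ge0$.

Choose a communicating class $\mathcal K$ of $M$ that meets the support of $\Delta$ and from which no other such class can be reached. Let $\Delta^{\mathcal K}$ equal $\Delta$ on $\mathcal K$ and zero elsewhere. Since $X>0$ on $\mathcal S$, the coordinate $f_\alpha$ depends only on the coordinates $\alpha'$ with $M_{\alpha\alpha'}>0$. For $\alpha\in\mathcal K$, each such $\alpha'$ lies in $\mathcal K$ or has $\Delta_{\alpha'}=0$. Hence, for all $\varepsilon\ge0$,
\begin{equation}\label{eq:class}
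f(\Psi_*-\varepsilon\Delta^{\mathcal K})=X-(1+\varepsilon)M\Delta^{\mathcal K}+(1+\varepsilon)^2q(\Delta^{\mathcal K})\qquad\text{on }\mathcal K .
\end{equation}
At $\varepsilon=0$ this reads $M\Delta^{\mathcal K}=\Delta^{\mathcal K}+q(\Delta^{\mathcal K})$ on $\mathcal K$. Multiply by a positive left Perron vector of $M_{\mathcal K\mathcal K}$, whose eigenvalue is at most $1$. It follows that $q(\Delta^{\mathcal K})=0$ and $M\Delta^{\mathcal K}=\Delta^{\mathcal K}$ on $\mathcal K$.

Since $\Psi_*>0$ on $\mathcal S$, the matrix $X_\varepsilon=\Psi_*-\varepsilon\Delta^{\mathcal K}$ is nonnegative for small $\varepsilon>0$. By \eqref{eq:class}, $f(X_\varepsilon)=X_\varepsilon$ on $\mathcal K$. Outside $\mathcal K$ we have $f(X_\varepsilon)\le f(\Psi_*)=X_\varepsilon$. This contradicts \eqref{eq:min}.

So $\rho=\spr(M)>1$. Take $H\ge0$, $H\ne0$, with $MH=\rho H$. Then $R'(X)H=2\Lambda(\rho-1)H$, and \eqref{eq:proj} gives $K(X)He=2\Lambda(\rho-1)He$ with $He\ne0$. This proves Step 4.

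To conclude, suppose first that $\Psi_*$ is not stochastic. Then the queue is transient by Step 1, and $\eta(K(X))>0$ by Step 4. If $\Psi_*$ is stochastic, then $X\ge\Psi_*$ forces $X=\Psi_*$. By Steps 1 and 2 and part (ii), the queue is then positive recurrent with $\eta(K(X))<0$, or null recurrent with $\eta(K(X))=0$.

\paragraph{Part (iv).}
The operator $L=R'(\Psi_*)$, acting on all $S_+\times S_-$ matrices, has nonnegative off-diagonal entries. It therefore has a nonnegative eigenvector for the eigenvalue $\eta(L)$. By \eqref{eq:proj}, $\eta(L)$ is also an eigenvalue of $K_*$, so $\eta(L)<0$.

Let $\mathbf 1$ be the $S_+\times S_-$ matrix of ones, and put $H=-L^{-1}\mathbf 1\ge0$. Then $R(\Psi_*+\varepsilon H)=-\varepsilon\mathbf 1+O(\varepsilon^2)$. Taking first $\varepsilon$ and then $\theta\in(0,\Lambda)$ small, we see that $X=\Psi_*+\varepsilon H$ satisfies the assumption of Lemma \ref{lem:comp}. Emptying a given stack takes at most one first return and finitely many descents. From every state, the emptying time thus has a finite exponential moment of order $\theta$.

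Fix an empty state $o$, and let $\tau$ be the first time at which the process completes an uninterrupted unit of time in $o$. The successive visits to empty states before $\tau$ form a killed Markov renewal process on a finite set. By (A), its transition matrix has spectral radius below $1$. Its matrix of moment generating functions is finite, and hence continuous, on $[0,\theta]$. That matrix therefore still has spectral radius below $1$ at some $\theta'\in(0,\theta]$. It follows that $E_ze^{\theta'\tau}<\infty$ for every state $z$.

The process sampled at the positive integers visits $o$ no later than $\tau$, and it moves from $o$ to $o$ in one step with positive probability. We now use the following consequence of Kendall's theorem \cite[Section 15.1]{MT}: if a Markov chain has an accessible aperiodic atom whose return time has an exponential moment, then the chain started in that atom converges geometrically in total variation. Splitting at the first visit to $o$ gives a common geometric rate for all initial states. The distance to stationarity is nonincreasing in $t$, so the bound extends to real times. \qed

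\section{Proof of Theorem \ref{th:levy}}\label{app:levy}

Openings occur at a bounded rate, so the process does not explode. The life of a block, including everything placed on it, depends on the past only through its color, initial thickness and initial phase.

\paragraph{The iteration.}
Say that a block has \emph{depth at most $n$} if it is eventually removed and never has more than $n-1$ blocks above it at once. We claim that entry $(i,k)$ of the $n$th iterate in \eqref{eq:it} is the rate, in phase $i$, of openings of color $d$ blocks that have depth at most $n$ and are removed in phase $k$. This is clear for $n=0$.

For the induction step, watch a block only while it is on top. Kill it as soon as a block that is not of depth at most $n$ is opened directly on it. Every other opening leaves its thickness unchanged and acts as an instantaneous phase change. The result is a Markov additive process with exponent \eqref{eq:Ft}, formed with the $n$th iterate. It reaches zero before being killed exactly when the block has depth at most $n+1$. This proves the claim.

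Every block that is removed has finite depth. So the iterates increase to the rates $\Gamma^{(c,d)}$ of all openings that end in a removal. By the same censoring argument, a block of color $d$ watched while on top has exponent $\tilde F_d$ and occupation matrix $V_d(h,dx)$. The process censored on the empty states has rate matrix $\tilde F_0$.

\paragraph{The product form and the criterion.}
Suppose that the vector measure $m$ is the part of $\mu_i$ on the stacks with colors $c_1,\dots,c_n$. By compensation, blocks of color $d$ are opened on these stacks with intensity $mA^{(c_n,d)}(dh)$. By the strong Markov property, the part of $\mu_i$ on the colors $c_1,\dots,c_n,d$ is then $mW^{(c_n,d)}(dx)$. By induction, $\mu_i$ is given by \eqref{eq:pfl} with the $i$th unit row vector in place of $p$.

With the convention $0\cdot\infty=0$, the total masses of the $\mu_i$ form the vector $\sum_{n\ge0}\bar W_0\bar W^ne$. It is finite under the stated condition. Conversely, suppose that it is finite. Then $\bar W_0$ is finite. For each phase $j$ of a color $c\ge1$, the reachability assumption gives $(\bar W_0\bar W^k)_{ij}>0$ for some $i$ and $k$. Hence $\sum_n(\bar W^ne)_j<\infty$ for all $j$, so $\bar W$ is finite and $\spr(\bar W)<1$. Lemma \ref{lem:reg} now gives everything except \eqref{eq:PK}.

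\paragraph{The transform.}
Let $(Y_t,J_t)$ have exponent $\tilde F_d$ and start at height $h$. Let $u_t$ be the row vector with entries $e^{-sY_t}1\{J_t=j\}$, set to zero after killing. By the definition of the exponent, $u_t-\int_0^tu_r\,dr\,\tilde F_d(s)$ is a martingale. Stop it when $Y$ falls to zero, which happens without overshoot. Until then $u_t$ is bounded. The time until removal or killing is integrable against $A^{(c,d)}$, because $W^{(c,d)}$ is finite. Optional stopping and dominated convergence give
\[
\Gamma^{(c,d)}-\hat A^{(c,d)}(s)=\hat W^{(c,d)}(s)\tilde F_d(s).
\]

It remains to show that the analytic function $\det\tilde F_d(s)$ does not vanish identically on $(0,\infty)$. It factors over the communicating classes of $\tilde F_d(0)$. A class with killing or an exit has a nonsingular diagonal block at $s=0$, and hence near $0$.

By (A), any other class contains a phase $j$ in which the thickness can decrease. Its Perron root $\kappa(s)$ satisfies $\kappa(0)=0$ and $\kappa(s)\ge\tilde F_d(s)_{jj}\to\infty$ as $s\to\infty$. Since $\kappa$ is analytic on $(0,\infty)$, it is nonzero at arbitrarily small $s>0$. For small $s$, the other eigenvalues of the class have negative real parts. So no factor vanishes identically, and \eqref{eq:PK} follows. \qed

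\begin{remark}\label{rem:base}
Replace the empty queue by a permanent base block, reflected at zero, with exponent $F_0(s)$ and opening rates $A^{(0,d)}$. Suppose that $\bar W_0$ and $\bar W$ are finite and $\spr(\bar W)<1$. Suppose also that the reflected process with exponent $\tilde F_0(s)$ regenerates at a fixed state, with cycles of finite positive mean length and stationary law $p(dx_0)$. This holds for an irreducible Markov-modulated Brownian motion with negative drift, as in the regulated-base model of \cite{BMP}.

The compensation argument above shows that the occupation measure of one such cycle is proportional to \eqref{eq:pfl}, for $n\ge0$, with $p(dx_0)$ in place of $p$. This measure is finite. After normalization it is stationary, as in the proof of Lemma \ref{lem:reg}.
\end{remark}

\end{document}
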